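# Second Order Derivatives of Representative Functions: A Counterexample and Short Proofs of Corrected Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator on a reflexive Banach space. Eberhard and Borwein stated that, at a point of strong Proto-differentiability, the second order epi-derivatives of the Fitzpatrick and Penot functions of $T$ are the corresponding functions of the tangent cone, and that they determine the normal cone. We show that both statements fail for a polynomial operator on $\mathbf R^2$. We then give short proofs of two corrected versions. Under the original hypotheses the formulae hold for suitably truncated graphs. They hold without truncation if, in addition, the Fitzpatrick function of the tangent cone has a domain with nonempty interior.

*Mathematics Subject Classification:* 47H05, 46N10, 49J53.
*Keywords and Phrases:* Fitzpatrick function, maximal monotone operators, Proto-differentiability, normal cones.

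## 1 Introduction

The functions $\mathcal F_T$ of Fitzpatrick [3] and $\mathcal P_T$ of Penot [6] allow a maximal monotone operator $T$ to be studied by convex analysis. Eberhard and Borwein [2] proposed using them to compute the tangent cone $K=T_M(a)$ to $M:=\operatorname{Graph}T$ at a point $a=(z,z^*)$, together with its polar $K^\circ$. Their main results, Theorems 22 and 36 of [2], consist of three assertions in a reflexive space:

$$\mathcal F_T''(a)=\mathcal F_K\quad\text{and}\quad \mathcal P_T''(a)=\mathcal P_K, \tag{1}$$

$$K^\circ=\partial\mathcal P_K(0)=\{w\mid \mathcal F_K(w)\le0\}, \tag{2}$$

$$K^\circ=\partial\mathcal P_T''(a)(0)=\{w\mid \mathcal F_T''(a)(w)\le 0\}. \tag{3}$$

Here (2) is asserted at every point of $M$, and (1) and (3) at points of strong Proto-differentiability. All references to [2] are to the version dated November 23, 2007.

These results cannot be proved at their stated strength, because **(1) and (3) are false**. Both fail at the origin for

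$$T(x_1,x_2)=(x_1^3,\ x_2+x_1^2),$$

as Example 4 shows. We know of no earlier correction. We prove the following instead.

- Formula (2) holds as stated (Theorem 12).
- At every point of strong Proto-differentiability, versions of (1) and (3) hold in which the difference quotient of step $t$ uses only the part of $M$ within distance $rt$ of $a$. For (1) one then lets $r\to\infty$, while for (3) any fixed $r>0$ will do (Theorems 6 and 12).
- At such a point, (1) and (3) hold unchanged if $\operatorname{int}\operatorname{dom}\mathcal F_K\ne\emptyset$ (Theorems 8 and 12). They also hold unchanged if $X=\mathbf R$, so the counterexample has the least possible dimension (Corollary 9).

We also recover the Fréchet differentiability criterion of [2] and its consequence for single-valuedness (Theorem 11).

The argument in [2] passes through coercive regularisations, a convergence theorem of Penot and Zălinescu [7], and Toland–Singer duality. We use none of these. A rescaling identity reduces the problem to the convergence of Fitzpatrick functions. This is immediate for truncated graphs, and one estimate (Lemma 7) shows when the truncation can be removed.

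The rescaling identity and the scaling argument behind (2) are already in [2], and we only shorten their derivations. The idea of suppressing distant points of the graph is that of [7], where a quadratic penalty is used. García and Lassonde [4] treat the opposite passage, from convergence of representative functions to convergence of operators. Our quadratic form notation follows Simons [10].

## 2 The Representative Functions of a Rescaled Graph

Throughout, $X$ is a real reflexive Banach space and $Z:=X\times X^*$. For $w=(x,x^*)$ and $m=(y,y^*)$ put

$$|w|^2:=\|x\|^2+\|x^*\|^2,\qquad [w,m]:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad c(w):=\tfrac12[w,w]=\langle x,x^*\rangle .$$

The form $[\cdot,\cdot]$ identifies $Z$ isometrically with its dual. Conjugates, subdifferentials and polars are taken with respect to it, so no transposes are needed. We write $B_r(w)$ for a closed ball and $B_r:=B_r(0)$. A set $S\subseteq Z$ is monotone when $c(m-m')\ge0$ for all $m,m'\in S$. Define

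$$\mathcal F_S(w):=\sup_{m\in S}\{[w,m]-c(m)\}=c(w)-\inf_{m\in S}c(w-m),\qquad \mathcal P_S:=\mathcal F_S^*,$$

and put $\mathcal F_S^r:=\mathcal F_{S\cap B_r}$ and $\mathcal P_S^r:=\mathcal P_{S\cap B_r}$. If $S$ is monotone then $\mathcal F_S=c$ on $S$. If $0\in S$ and $c\ge0$ on $S$, then

$$\mathcal F_S\ge0,\qquad \mathcal F_S(0)=0,\qquad \mathcal P_S(0)=-\inf\mathcal F_S=0. \tag{4}$$

Fix a maximal monotone $T$ with graph $M$, and a point $a=(z,z^*)\in M$. Thus $\mathcal F_T=\mathcal F_M$ and $\mathcal P_T=\mathcal P_M$. The sets $M_t:=(M-a)/t$, for $t>0$, are maximal monotone and contain $0$. As in [2], the tangent cone $K$ consists of the norm$\times$weak limits of bounded nets $m_i\in M_{t_i}$ with $t_i\to0$. It is a cone containing $0$. Since $c$ is continuous along such nets, $c\ge0$ on $K$.

Sets $S_t$ converge to a closed set $S$ in the *Attouch–Wetts sense* if, for every $R>0$,

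$$\sup_{w\in S_t\cap B_R}d(w,S)\to0\quad\text{and}\quad \sup_{w\in S\cap B_R}d(w,S_t)\to0 .$$

Functions converge in this sense when their epigraphs do. In finite dimensions this is ordinary epi-convergence [9, Chapters 4 and 7]. The graph $M$ is *strongly Proto-differentiable* at $a$ if $M_t$ has an Attouch–Wetts limit as $t\downarrow0$. For $f=\mathcal F_S$ or $\mathcal P_S$ put

$$\Delta_t^2f(w):=t^{-2}\{f(a+tw)-f(a)-t[a,w]\},$$

and let $f''(a)$ denote the Attouch–Wetts limit of $\Delta_t^2f$, when it exists.

We use two classical theorems.

**(R)** If $N\subseteq Z$ is maximal monotone and $u\in Z$, there is $m\in N$ with $c(m-u)=-\frac12|m-u|^2$. This is Rockafellar's surjectivity theorem [8], in the form given in [11].

**(C)** Proper closed convex functions converge in the Attouch–Wetts sense to a proper closed convex function if and only if their conjugates converge in that sense to its conjugate [1, Section 7.2].

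**Lemma 1** *Suppose $a\in S$ and $c\ge0$ on $S-a$, and let $S_t:=(S-a)/t$. Then $\Delta_t^2\mathcal F_S=\mathcal F_{S_t}$ and $\Delta_t^2\mathcal P_S=\mathcal P_{S_t}$.*

**Proof.** We have $c(a+tw-m)=t^2c\big(w-(m-a)/t\big)$. Taking the infimum over $m\in S$ gives

$$\mathcal F_S(a+tw)=c(a)+t[a,w]+t^2\mathcal F_{S_t}(w).$$

Substituting this in $\mathcal P_S(a+tp)=\sup_w\{[a+tp,a+tw]-\mathcal F_S(a+tw)\}$ gives the same identity for $\mathcal P$. By (4), $\mathcal F_S(a)=\mathcal P_S(a)=c(a)$. ■

**Lemma 2** *If $0\in N$, the point $m$ in (R) satisfies $|m|\le4|u|$.*

**Proof.** With $e:=m-u$ we have $0\le c(m)=c(u)+[u,e]+c(e)\le\frac12|u|^2+|u||e|-\frac12|e|^2$. Hence $|e|\le(1+\sqrt2)|u|$. ■

The maximality of Attouch–Wetts limits is known (see [5] for Hilbert spaces, and [7]). We include the short proof.

**Lemma 3** *If $M$ is strongly Proto-differentiable at $a$, then the limit of $M_t$ is $K$, and $K$ is maximal monotone.*

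**Proof.** Let $L$ be the limit. Each point of $L$ is a norm limit of points of $M_t$. Therefore $L\subseteq K$, and $c(w-k)\ge0$ for all $w\in K$ and $k\in L$.

It remains to show that any $w\in Z$ with $c(w-k)\ge0$ for all $k\in L$ belongs to $L$. By (R) and Lemma 2 there are bounded $m_t\in M_t$ with $c(w-m_t)=-\frac12|w-m_t|^2$. Since $d(m_t,L)\to0$, we have $\liminf c(w-m_t)\ge0$. Thus $m_t\to w$, and $w\in L$. ■

## 3 The Fitzpatrick Function of the Tangent Cone as a Limit

By Lemma 1 and (C), assertion (1) says exactly that $\mathcal F_{M_t}\to\mathcal F_K$. This can fail.

**Example 4** Let $X=\mathbf R^2$, $T(x)=(x_1^3,\ x_2+x_1^2)$ and $a=0$. Since

$$\langle DT(x)h,h\rangle=2x_1^2h_1^2+(x_1h_1+h_2)^2\ge0,$$

the continuous map $T$ is monotone, and hence maximal monotone. The set $M_t$ is the graph of $x\mapsto(t^2x_1^3,\ x_2+tx_1^2)$. These maps converge uniformly on bounded sets to $x\mapsto(0,x_2)$. So $M$ is strongly Proto-differentiable at $0$, and $K$ is the graph of this linear map. For $w=(h,h^*)$,

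$$\mathcal F_K(w)=\begin{cases}\frac14(h_2+h_2^*)^2&\text{if }h_1^*=0,\\ +\infty&\text{otherwise,}\end{cases}\qquad K^\circ=\{w\mid h_1^*=0,\ h_2+h_2^*=0\}.$$

For $s\ge0$ the two points $m_\pm:=\big((\pm\sqrt s,0),(\pm s^{3/2},s)\big)$ lie in $M$. They satisfy $c(m_\pm)=s^2$ and have midpoint $((0,0),(0,s))$. Averaging $[w,m_\pm]-c(m_\pm)$ gives $\mathcal F_T(w)\ge sh_2-s^2$. Maximising over $s$ and rescaling, we obtain

$$\Delta_t^2\mathcal F_T(w)\ge\tfrac14(h_2^+)^2\qquad\text{for all }t>0\text{ and all }w, \tag{5}$$

where $\alpha^+:=\max\{\alpha,0\}$. Now $w_0:=((0,1),(0,-1))$ lies in $K^\circ$ and $\mathcal F_K(w_0)=0$. By (5), any epi-limit of the quotients is at least $\frac14$ at $w_0$. This contradicts (1) and (3).

The epi-derivative does exist here. In the definition of $\mathcal F_{M_t}$, maximise over $x_2$ and put $\xi=\sqrt t\,x_1$. This gives

$$\Delta_t^2\mathcal F_T(w)=\tfrac14(h_2+h_2^*)^2+\sup_{\xi}\Big\{t^{-1/2}h_1^*\xi+t^{1/2}h_1\xi^3+\tfrac12(h_2-h_2^*)\xi^2-\tfrac34\xi^4\Big\}.$$

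Averaging over $\pm\xi$ shows that the supremum is at least $\frac1{12}((h_2-h_2^*)^+)^2$. It tends to this value when $h_1^*=0$, and to $+\infty$ locally uniformly where $h_1^*\ne0$. Thus

$$\mathcal F_T''(0)(w)=\mathcal F_K(w)+\tfrac1{12}\big((h_2-h_2^*)^+\big)^2 .$$

By (C), $\mathcal P_T''(0)$ is the conjugate of this function, so it differs from $\mathcal P_K$. The last two sets in (3) both equal the half-plane $K^\circ\cap\{h_2\le0\}$, whereas $K^\circ$ is a plane.

**Remark 5** The proof in [2] breaks down at its equation (18), where an epi-limit is moved through a supremum over the whole space. In Example 4, with $s$ of order $t$, the points $m_\pm/t$ leave every bounded set. The limit $K$ does not detect them, but their midpoints stay bounded and still affect $\mathcal F_{M_t}$.

Restricting to subdifferentials does not help. For the convex function $f(x)=\frac12(x_1^2+|x_2|)^2$, every element of $\partial f(x)$ is $(0,x_2)+O(\|x\|^2)$ near $0$. So $\partial f$ has the same strong Proto-derivative $K$. The points $((\pm\sqrt s,0),(\pm2s^{3/2},s))$ of its graph give (5) with $\frac18$ in place of $\frac14$.

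Discarding the distant points repairs (1) with no further hypothesis.

**Theorem 6** *Suppose $M$ is strongly Proto-differentiable at $a$. For each $r>0$, as $t\downarrow0$,*

$$\Delta_t^2\mathcal F_{M\cap B_{rt}(a)}=\mathcal F^r_{M_t}\to\mathcal F_K^r\qquad\text{and}\qquad \Delta_t^2\mathcal P_{M\cap B_{rt}(a)}=\mathcal P^r_{M_t}\to\mathcal P_K^r$$

*in the Attouch–Wetts sense, and the first limit is uniform on bounded sets. Moreover $\mathcal F_K=\sup_r\mathcal F_K^r$ and $\mathcal P_K=\operatorname{cl}\inf_r\mathcal P_K^r$.*

**Proof.** The two equalities are Lemma 1. Let $0<\varepsilon<r$, and take $t$ so small that each point of $M_t\cap B_r$ is within $\varepsilon$ of $K$ and each point of $K\cap B_r$ is within $\varepsilon$ of $M_t$.

Since $K$ is a cone, each point of $M_t\cap B_r$ is within $2\varepsilon$ of $K\cap B_r$. If $k\in K\cap B_r$, a point of $M_t$ within $\varepsilon$ of $(1-\varepsilon/r)k$ lies in $B_r$ and is within $2\varepsilon$ of $k$. The map $m\mapsto[w,m]-c(m)$ is $(|w|+r)$-Lipschitz on $B_r$, so

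$$|\mathcal F_{M_t}^r(w)-\mathcal F_K^r(w)|\le2\varepsilon(|w|+r).$$

This gives uniform convergence on bounded sets, and hence Attouch–Wetts convergence. The second limit follows from (C). The formula for $\mathcal F_K$ is immediate from the definition. Finally, $\inf_r\mathcal P_K^r$ is a decreasing limit of nonnegative convex functions and has conjugate $\mathcal F_K$, so its closure is $\mathcal P_K$. ■

The next lemma shows that a large truncation changes nothing near points where it is bounded. The required radius does not depend on the operator.

**Lemma 7** *Let $N$ be maximal monotone with $0\in N$, and let $\rho>0$. Suppose that $\mathcal F_N^r\le C$ on a ball $B_\rho(w)\subseteq B_R$, where $r\ge8R+(8C+4R^2)/\rho$ and $C\ge0$. Then $\mathcal F_N(w)=\mathcal F_N^r(w)$.*

**Proof.** Let $m\in N$ with $|m|>r$, and put $s:=r/(8|m|)<1$. For $v\in B_\rho(w)$ the point $u:=(1-s)v+sm$ satisfies $|u|\le R+r/8\le r/4$. By (R) and Lemma 2 there is $m'\in N\cap B_r$ with $c(u-m')\le0$. Since $c$ is a quadratic form,

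$$0\ge c(u-m')=(1-s)\,c(v-m')+s\,c(m-m')-s(1-s)\,c(v-m).$$

As $c(m-m')\ge0$, it follows that $s\,c(v-m)\ge c(v-m')\ge c(v)-C$. Therefore

$$[v,m]-c(m)=c(v)-c(v-m)\le\frac{C-(1-s)c(v)}{s}\le\frac{8C+4R^2}{r}\,|m|\le\rho|m| .$$

The supremum of the left side over $v\in B_\rho(w)$ is $[w,m]+\rho|m|-c(m)$. Hence $[w,m]-c(m)\le0\le\mathcal F_N^r(w)$, and $m$ may be omitted from the supremum defining $\mathcal F_N(w)$. ■

**Theorem 8** *Suppose $M$ is strongly Proto-differentiable at $a$ and $\operatorname{int}\operatorname{dom}\mathcal F_K\ne\emptyset$. Then $\mathcal F_T''(a)$ and $\mathcal P_T''(a)$ exist and (1) holds.*

**Proof.** A closed convex function on a Banach space is continuous on the interior of its domain. So there is a ball $B_\rho(w_0)$ such that, for all large $R$, we have $B_\rho(w_0)\subseteq B_R$ and $\mathcal F_K\le R$ on $B_\rho(w_0)$. Fix such an $R$ and $\theta\in(0,1)$. Choose $r$ as Lemma 7 requires for the radius $\theta\rho$ and the bound $C=R+1$. By Theorem 6, for small $t$ we have $|\mathcal F_{M_t}^r-\mathcal F_K^r|\le\theta$ on $B_R$.

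Let $(N,N')$ be either $(M_t,K)$ or $(K,M_t)$. Both sets are maximal monotone, by Lemma 3. Take $(w,\alpha)\in\operatorname{epi}\mathcal F_N$ with $|w|\le R$ and $0\le\alpha\le R$. Then $\mathcal F_{N'}^r(w)\le\alpha+\theta$, and $\mathcal F_{N'}^r\le R+\theta$ on $B_\rho(w_0)$. Put $w':=(1-\theta)w+\theta w_0$. By convexity,

$$\mathcal F_{N'}^r\le(1-\theta)\alpha+\theta R+\theta\le R+1\quad\text{on }B_{\theta\rho}(w')\subseteq B_R .$$

Lemma 7 now gives $\mathcal F_{N'}(w')=\mathcal F_{N'}^r(w')\le\alpha+\theta(R+1)$. Also $|w'-w|\le2\theta R$, so $(w,\alpha)$ is within $\theta(3R+1)$ of $\operatorname{epi}\mathcal F_{N'}$.

Since $\theta$ is arbitrary, $\mathcal F_{M_t}\to\mathcal F_K$ in the Attouch–Wetts sense. Now apply Lemma 1 and (C). ■

In finite dimensions this lets us decide exactly which linear Proto-derivatives guarantee (1).

**Corollary 9** *Let $X=\mathbf R^n$.*

1. *Suppose $M$ is strongly Proto-differentiable at $a$. Then (1) holds if $K$ contains no line through $0$ on which $c$ vanishes, or if $\operatorname{dom}\mathcal F_K=K$. In particular it holds when $n=1$.*
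2. *Let $A$ be a monotone matrix. Then (1) holds for every maximal monotone $T$ with strong Proto-derivative $K=\operatorname{Graph}A$ if and only if $A+A^\top$ is positive definite or zero.*

**Proof.** 1. Suppose the convex set $\operatorname{dom}\mathcal F_K\supseteq K$ has empty interior. Then it lies in a hyperplane $\{[e,\cdot]=0\}$ with $e\ne0$. In particular $[e,k]=0$ on $K$, so $\mathcal F_K(e)=0$. Thus $e$ itself lies in the hyperplane, that is, $c(e)=0$. Now $c(\lambda e-k)=c(k)\ge0$ for all $\lambda\in\mathbf R$ and $k\in K$, so $\mathbf Re\subseteq K$ by maximality. The first case therefore follows from Theorem 8.

Suppose next that $\operatorname{dom}\mathcal F_K=K$. If $w_t\to w$, then $\liminf\mathcal F_{M_t}(w_t)\ge\sup_r\mathcal F^r_K(w)=\mathcal F_K(w)$ by Theorem 6. If $w\in K$, choose $m_t\in M_t$ with $m_t\to w$. Then $\mathcal F_{M_t}(m_t)=c(m_t)\to\mathcal F_K(w)$. This proves epi-convergence.

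When $n=1$, a line on which $c$ vanishes is a coordinate axis. If $K$ contains an axis it equals that axis, and then $\operatorname{dom}\mathcal F_K=K$.

2. If $A+A^\top$ is positive definite, the first case of part 1 applies. If it is zero, $\mathcal F_K$ is the indicator function of $K$ and the second case applies.

Otherwise choose coordinates in $X$, and dual coordinates in $X^*$, such that $\langle Ax,x\rangle=x_2^2+\sum_{i\ge3}\lambda_ix_i^2$ with $\lambda_i\ge0$. As in Example 4, $T(x):=Ax+x_1^3e_1+x_1^2e_2$ is maximal monotone with strong Proto-derivative $\operatorname{Graph}A$ at $0$. The graph points over $\pm\sqrt s\,e_1$ have $c=s^2$ and midpoint $(0,se_2)$, so (5) holds. But $\mathcal F_K(e_2,-A^\top e_2)=0$, so (1) fails. ■

**Remark 10** At any point of strong Proto-differentiability, the untruncated function $\mathcal F_T$ still determines $K$:

$$K=\Big\{w\ \Big|\ \liminf_{t\downarrow0,\ w'\to w}\Delta_t^2\mathcal F_T(w')=c(w)\Big\}.$$

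Indeed, (R) gives $\mathcal F_{M_t}\ge c+\frac12d(\cdot,M_t)^2$, with equality on $M_t$. This is the argument of [4, Theorem 2.2].

## 4 Fréchet Differentiability and Single-valuedness

Theorems 28 and 32 and Corollary 33 of [2] remain true, although the proof given there for single-valuedness relies on (1). Lemma 7 supplies a direct proof. Put $\mathcal B:=K+a$.

**Theorem 11** *The function $\mathcal F_{\mathcal B}$ is Fréchet differentiable at $a$ if and only if there is $\delta>0$ with $c(k)\ge\delta|k|^2$ for all $k\in K$. Suppose this holds and $M$ is strongly Proto-differentiable at $a$. Then (1) holds, $T(z)=\{z^*\}$, and there is $\kappa$ such that $\|y^*-z^*\|\le\kappa\|y-z\|$ for all $y$ near $z$ and all $y^*\in T(y)$.*

**Proof.** By Lemma 1, $\mathcal F_{\mathcal B}(a+tw)=c(a)+t[a,w]+t^2\mathcal F_K(w)$ for all $t>0$, and $\mathcal F_K\ge0$. So Fréchet differentiability at $a$ is equivalent to a bound $\mathcal F_K\le|\cdot|^2/(4\delta)$ for some $\delta>0$. The functions $|\cdot|^2/(4\delta)$ and $\delta|\cdot|^2$ are conjugate. Hence this bound is equivalent to $c\ge\delta|\cdot|^2$ on $K$.

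Under both hypotheses $\mathcal F_K$ is finite everywhere, so Theorem 8 gives (1). Put $C:=1+1/\delta$, and choose $r$ as in Lemma 7 with $\rho=1$ and $R=2$. By Theorem 6 there is $t_0>0$ such that $\mathcal F_{M_t}^r\le C$ on $B_2$ for $t\le t_0$. By Lemma 7, $\mathcal F_{M_t}\le C$ on $B_1$ for these $t$.

Let $y^*\in T(y)$ and $m:=(y-z,y^*-z^*)$. Since $m/t\in M_t$, the last bound gives

$$t|m|\le Ct^2+c(m)\le Ct^2+\|y-z\|\,|m| .$$

Thus $|m|\le2Ct$ whenever $2\|y-z\|<t\le t_0$. Letting $t\downarrow2\|y-z\|$ gives the estimate with $\kappa=4C$. The case $y=z$ gives $T(z)=\{z^*\}$. ■

## 5 The Normal Cone

The polar of a cone is determined by any neighbourhood of its vertex. For this reason the normal cone formula needs no limit in $r$.

**Theorem 12** *Let $T$ be maximal monotone on a reflexive Banach space and let $a\in M$.*

1. *Formula (2) holds.*
2. *If $M$ is strongly Proto-differentiable at $a$, then for every $r>0$*
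$$K^\circ=\partial\Big(\lim_{t\downarrow0}\Delta_t^2\mathcal P_{M\cap B_{rt}(a)}\Big)(0)=\Big\{w\ \Big|\ \lim_{t\downarrow0}\Delta_t^2\mathcal F_{M\cap B_{rt}(a)}(w)\le0\Big\},$$
*where the limits are those of Theorem 6.*
3. *If $M$ is strongly Proto-differentiable at $a$ and $\operatorname{int}\operatorname{dom}\mathcal F_K\ne\emptyset$, then (3) holds. It also holds in the cases of Corollary 9, part 1.*

**Proof.** Let $S$ be $K$ or $K\cap B_r$. If $w\in K^\circ$ then $\mathcal F_S(w)\le0$, because $c\ge0$ on $K$. Conversely, let $\mathcal F_S(w)\le0$ and $k\in K$. For small $s>0$ we have $sk\in S$, so $[w,k]\le s\,c(k)$. Letting $s\downarrow0$ gives $w\in K^\circ$.

Since $\mathcal P_S(0)=0$ and $\mathcal P_S^*=\mathcal F_S$, we have $w\in\partial\mathcal P_S(0)$ exactly when $\mathcal F_S(w)\le0$. Thus

$$K^\circ=\partial\mathcal P_S(0)=\{w\mid\mathcal F_S(w)\le0\}.$$

Taking $S=K$ gives part 1, and then part 3 by Theorem 8 and Corollary 9. Taking $S=K\cap B_r$ gives part 2 by Theorem 6. ■

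## 6 Conclusion

The second order difference quotients of $\mathcal F_T$ are the Fitzpatrick functions of the rescaled graphs. They depend on distant points of those graphs, which strong Proto-differentiability does not control, and this is why (1) and (3) fail in general. At a point of strong Proto-differentiability, truncation removes this dependence, and it is unnecessary when $\operatorname{dom}\mathcal F_K$ has an interior point. The interior condition is sufficient but not necessary, as skew matrices show. We have not characterised the nonlinear cones $K$ that guarantee (1).

## References

[1] G. Beer (1993), *Topologies on Closed and Closed Convex Sets*, Mathematics and its Applications, Vol. 268, Kluwer.

[2] A. C. Eberhard and J. M. Borwein (2007), *Second order cones for maximal monotone operators via representative functions*, preprint dated November 23, 2007.

[3] S. Fitzpatrick (1988), *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., Vol. 20, pp 59–65.

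[4] Y. García and M. Lassonde (2019), *Limits of maximal monotone operators driven by their representative functions*, Optim. Lett., Vol. 13, pp 795–803; arXiv:1712.08931.

[5] T. Pennanen, J. P. Revalski and M. Théra (2003), *Graph-distance convergence and uniform local boundedness of monotone mappings*, Proc. Amer. Math. Soc., Vol. 131, pp 3721–3729.

[6] J.-P. Penot (2004), *The relevance of convex analysis for the study of monotonicity*, Nonlinear Anal., Vol. 58, pp 855–871.

[7] J.-P. Penot and C. Zălinescu (2006), *On the convergence of maximal monotone operators*, Proc. Amer. Math. Soc., Vol. 134, pp 1937–1946.

[8] R. T. Rockafellar (1970), *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., Vol. 149, pp 75–88.

[9] R. T. Rockafellar and R. J.-B. Wets (1998), *Variational Analysis*, Springer.

[10] S. Simons (2008), *From Hahn–Banach to Monotonicity*, Lecture Notes in Mathematics, Vol. 1693, second edition, Springer.

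[11] S. Simons and C. Zălinescu (2004), *A new proof for Rockafellar's characterization of maximal monotone operators*, Proc. Amer. Math. Soc., Vol. 132, pp 2969–2972.
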